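# How Often to Decide What to Learn: Tight Bounds on the Value of Adapting Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that chooses its own learning target can revisit that choice as data arrive. Blahut-Arimoto Satisficing Thompson Sampling (BLASTS; Arumugam & Van Roy, 2021a) does so in every period. Its known regret bound, however, is the same as for a target computed once, and it depends on an information ratio that can grow with the number of actions. We determine what recomputing the target is worth. Over all bandit problems that have a target of rate at most $I$, where $I\ge1$, and root-mean-square shortfall at most $\epsilon$, the worst-case regret with $B$ computations in $T$ periods is

$$\Theta\Big(T\min\Big\{1,\ \epsilon+\frac IB+\frac I{\log T}\Big\}\Big).$$

No assumption is made on the information ratio or the number of actions. The term $TI/B$ cannot be removed by any choice of computation times, Lagrange multipliers or increasing distortion functions, and it arises on problems where $2B+1$ computations give regret $O(I)$. When a known distribution puts constant mass on optimal actions, $\Theta(\sqrt T)$ computations are necessary and sufficient for $O(\sqrt T)$ regret. For independent arms, we bound the regret of BLASTS in terms of the learning time of an arbitrary policy, and we show that this bound is tight up to logarithms.

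## 1 Introduction

A learning target tells an agent which part of a complex environment deserves its attention. Rate-distortion theory offers a principled way to select one: choose an action that performs well while depending on the environment as little as possible. Russo & Van Roy (2018a) developed this view for targets fixed in advance. Arumugam & Van Roy (2021a) handed the choice to the agent. Their algorithm, BLASTS, solves a rate-distortion problem under the current posterior in every period and probability matches to the solution.

Their analysis shows that adapting the target does not spoil the usual guarantee. It identifies two reasons why the rate-distortion loss falls: the agent learns about its target, and the agent moves to a better target. Only the first is used to pay for regret. The resulting bound therefore holds equally for an agent that never recomputes, and it is useful only if acting reveals much about the target.

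That condition fails in simple problems. Suppose there are very many arms and a random half of them are optimal. At low distortion, the rate-distortion solution is essentially a uniformly random optimal arm. Its rate is one bit. Yet a pull reveals almost nothing about it, because the pulled arm is almost never the target. An agent that keeps this target draws fresh arms throughout. An agent that recomputes can shift its target toward arms that have paid well. This leads to our question: *how often must an agent decide what to learn?*

We show that the second source of progress can replace the information ratio entirely, and we identify its exact limit. While the per-period regret is $\delta$, a recomputation based on enough data lowers the loss by order $\delta$. We construct problems on which it achieves no more, however much data is available. The rate of a target thus has an operational meaning. In the worst case, per-period regret $\delta$ requires order $I/\delta$ decisions about what to learn.

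Section 2 collects background, and Section 3 describes the decision problem. Section 4 introduces agents with a computation budget. Section 5 gives the matching bounds, and Section 6 treats independent arms. Related work and all proofs are in the appendices.

## 2 Background

### 2.1 Information Theory

Logarithms are natural. We write $\mathrm{KL}$ for relative entropy and $\mathbb I$ for mutual information. For distributions $p,q$ on a finite set and a function $f$ with values in $[0,1]$, the Donsker-Varadhan inequality gives

$$\sum_a p(a)f(a)\le \mathrm{KL}(p\|q)+\log\sum_a q(a)e^{f(a)}\le \mathrm{KL}(p\|q)+2\sum_a q(a)f(a).\tag{1}$$

### 2.2 Rate-Distortion Theory

Consider a source $\mathcal E$, a finite set $\mathcal A$ and a bounded distortion $d(a,\mathcal E)$. A channel $\kappa(\cdot\mid\mathcal E)$ with output $\tilde A$ has loss $\mathbb I(\mathcal E;\tilde A)+\mathbb E[d(\tilde A,\mathcal E)]$. For a distribution $q$ on $\mathcal A$, put

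$$X_a=e^{-d(a,\mathcal E)},\qquad Z_q=\sum_a q(a)X_a.$$

**Fact 1** (Blahut, 1972; Csiszár, 1974).

1. A channel with output marginal $\nu$ has loss at least $\mathbb E[-\log Z_\nu]$. The minimum loss equals $\min_q\mathbb E[-\log Z_q]$.
2. Every minimizing channel has the form $\kappa(a\mid\mathcal E)=q(a)X_a/Z_q$, where $q$ is its marginal and minimizes $\mathbb E[-\log Z_q]$.
3. For such $q$, we have $\mathbb E[X_a/Z_q]\le1$ for all $a$, with equality when $q(a)>0$.

In other words, the optimal marginal is a log-optimal portfolio for assets with returns $X_a$ (Cover & Thomas, 2006, Chapter 16).

## 3 Sequential Decision-Making & Rate-Distortion Theory

### 3.1 Problem Formulation

A *problem* consists of finite action and observation sets, a known reward function $r$ with values in $[0,1]$, and a prior over environments $\mathcal E$. In period $t$, the agent selects $A_t$ using the history $H_t$ and private randomness. It observes $O_{t+1}$, whose conditional law depends only on $(\mathcal E,A_t)$, and receives $R_{t+1}=r(A_t,O_{t+1})$.

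Let $\mu_a$ be the mean reward of action $a$ given $\mathcal E$. Write $R_\star=\max_a\mu_a$ and $\Delta_a=R_\star-\mu_a$. We study

$$\mathrm{Regret}(T)=\sum_{t=0}^{T-1}\mathbb E[\Delta_{A_t}].$$

A subscript $t$ on $\mathbb P$, $\mathbb E$ or $\mathbb I$ denotes conditioning on the realized history $H_t$.

### 3.2 Target Actions

A *target* $\tilde A$ is the output of a channel from environments to actions, drawn independently of the interaction given $\mathcal E$. In each period, BLASTS minimizes

$$\mathcal L_\beta(\tilde A\mid H_t)=\mathbb I_t(\mathcal E;\tilde A)+\beta\,\mathbb E_t[\Delta_{\tilde A}^2]$$

and samples its action from the posterior of the minimizer. As in the original analysis, the minimization is taken to be exact.

**Fact 2** (Arumugam & Van Roy, 2021a, Lemma 1, iterated). For a target chosen at time $t$ and any $s\ge t$,

$$\mathbb E_t[\mathcal L_\beta(\tilde A\mid H_s)]=\mathcal L_\beta(\tilde A\mid H_t)-\mathbb I_t(\tilde A;H_s).$$

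Suppose $\Gamma$ bounds the information ratio of probability matching for all targets and histories. Theorem 3 of that paper shows that BLASTS with $\beta=T/\Gamma$ satisfies, for every target,

$$\mathrm{Regret}(T)\le2\sqrt{\Gamma T\,\mathbb I(\mathcal E;\tilde A)}+2T\sqrt{\mathbb E[\Delta_{\tilde A}^2]}.\tag{2}$$

The same argument gives (2) when the target is computed only at time zero. Without further structure, the available value of $\Gamma$ is $|\mathcal A|/2$.

## 4 Approach

### 4.1 Notation

Let $L_t$ be the minimum of $\mathcal L_\beta(\cdot\mid H_t)$. Unless another distortion is specified, $X_a=e^{-\beta\Delta_a^2}$, so that $0<Z_q\le1$ and $L_t=\min_q\mathbb E_t[-\log Z_q]$.

### 4.2 BLASTS with a Computation Budget

An agent with *budget* $B\in\{1,\dots,T\}$ computes a minimizing channel in at most $B$ periods, starting with period zero. In every period, it samples an environment from its current posterior, passes it through the most recent channel, and plays the output. The posterior is always up to date, and only the target is held fixed. We distinguish two versions.

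- **$B$-BLASTS** uses $\mathcal L_\beta$ with a fixed $\beta>0$. It splits the horizon into $B$ blocks of length at most $\lceil T/B\rceil$ and computes at the start of each. The case $B=T$ is BLASTS.
- A **generalized agent** chooses its computation times from the history. At each of them, it may also choose any strictly increasing function $\phi:[0,1]\to\mathbb R$ and use the distortion $\phi(\Delta_a)$. This includes every rule for adapting $\beta\in(0,\infty)$.

Our upper bounds concern the first version, and our main lower bound applies to the second.

The upper bound rests on a comparison. After playing $A\sim q$ and receiving reward $R$, the agent could replace its portfolio $q$ by $q+\lambda R(\mathbf 1_A-q)$, where $\mathbf 1_A$ is the point mass at $A$. This is the classical reward-inaction update. To first order in $\lambda$, it lowers the expected loss by $\lambda\,\mathbb E[\mu_{\tilde A}-\mu_A]$, even if the observation says nothing about $\tilde A$. Exact recomputation does at least as well.

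## 5 Regret Analysis

Fix a distribution $\nu$ on actions and a number $N\ge1$. These are used only in the analysis. The first result charges the regret of a block to the decrease in loss across it.

**Lemma 1.** Suppose a minimizer of $\mathcal L_\beta(\cdot\mid H_t)$ is used in periods $t,\dots,t+m-1$. For each such period $s$ and every $\lambda\in(0,1/4]$,

$$\mathbb E_t[\Delta_{A_s}]\le\frac{10}{\lambda}\big(L_t-\mathbb E_t[L_{t+m}]\big)+\frac{16\lambda N}{m}+6\sqrt{L_t/\beta}+14\,\mathbb P_t(Z_\nu<1/N).$$

Summing over blocks gives a bound in which neither $\Gamma$ nor $|\mathcal A|$ appears.

**Theorem 1.** For every problem and every positive $\Lambda\ge\mathbb E[-\log Z_\nu]$, $B$-BLASTS satisfies

$$\mathrm{Regret}(T)\le\frac{80\,T\Lambda}{B}+36\sqrt{NT\Lambda}+6T\sqrt{\Lambda/\beta}+14\,T\,\mathbb P(Z_\nu<1/N).$$

By Fact 1, one may take $\nu$ to be the marginal of any target and $\Lambda$ to be its initial loss. The next result shows that the dependence on $B$ cannot be improved.

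**Theorem 2.** For every $I\ge1$ and $1\le B\le T$, there is a problem in which only rewards are observed and the following hold.

1. A fixed distribution puts mass at least $e^{-I}$ on optimal actions in every environment, and some target of rate at most $I$ is always optimal.
2. Every generalized agent with budget $B$ has $\mathrm{Regret}(T)\ge\frac{T}{216}\min\{1,I/B\}$.
3. Every generalized agent that computes in each of the first $\min\{T,2B+1\}$ periods has $\mathrm{Regret}(T)\le I/12$. This includes BLASTS with any $\beta>0$.

For a class $\mathcal P$ of problems, let $V_{B,T}(\mathcal P)$ be the supremum over $\mathcal P$ of the infimal regret among generalized agents with budget $B$. Let $\mathcal P(I,\epsilon)$ contain the problems that have a target with $\mathbb I(\mathcal E;\tilde A)\le I$ and $\mathbb E[\Delta_{\tilde A}^2]\le\epsilon^2$. These are the two properties of a target that enter (2).

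**Corollary 1.** For $I\ge1$, $\epsilon\in[0,1]$, $T\ge2$ and $1\le B\le T$, up to universal constants,

$$V_{B,T}(\mathcal P(I,\epsilon))\asymp T\min\Big\{1,\ \epsilon+\frac IB+\frac I{\log T}\Big\}.$$

The last term appears because the rate is an average, so a small rate permits rare environments in which no agent can learn. A pointwise condition excludes them. Let $\mathcal C(N,\epsilon)$ contain the problems for which some fixed $\nu$ satisfies $\nu\{a:\Delta_a\le\epsilon\}\ge1/N$ almost surely.

**Corollary 2.** There are universal constants $c,C>0$ such that, for integers $N\ge3$, $\epsilon\in[0,1]$ and $1\le B\le T$,

$$c\min\Big\{1,\frac{\log N}{B}+\sqrt{\frac NT}+\epsilon\Big\}\le\frac{V_{B,T}(\mathcal C(N,\epsilon))}{T}\le C\Big[\frac{\log N}{B}+\Big(\sqrt{\frac NT}+\epsilon\Big)\sqrt{\log N}\Big].$$

In both corollaries, the upper bound is attained by $B$-BLASTS with $\beta$ depending only on $T$ and the class parameters. For fixed $N$ and $\epsilon=0$, the worst-case regret is $\Theta(T/B+\sqrt T)$. Hence order $\sqrt T$ computations are necessary and sufficient for square-root regret. A doubling schedule, for example, can have regret of order $T/\log T$.

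## 6 Independent Arms

The original experiments with BLASTS use independent arms. This means that $\mathcal E=(\theta_a)_a$ has independent coordinates and that observations from arm $a$ depend only on $\theta_a$. In this setting, the number of arms can be replaced by the time that any policy needs to encounter a good one. The priors may differ across arms.

**Lemma 2.** Suppose the arms are independent and some policy satisfies

$$\mathbb E\Big[\min_{0\le t<n}\Delta_{A_t}\Big]\le\rho\tag{3}$$

for some $\rho\in(0,1/2]$. Then there is a deterministic set $S$ of at most $n'=2n\lceil\log_2(1/\rho)\rceil$ arms with $\mathbb E[\min_{a\in S}\Delta_a]\le3\rho$.

**Theorem 3.** Under the assumptions of Lemma 2, let $\Lambda=3+\log n'$. Then $B$-BLASTS with $\beta=1/\rho$ satisfies

$$\mathrm{Regret}(T)\le\frac{80\,T\Lambda}{B}+60\sqrt{n'T\Lambda}+(6\sqrt\Lambda+42)\,T\sqrt\rho.$$

BLASTS therefore has regret $\tilde O(\sqrt{nT}+T\sqrt\rho)$ for any number of arms. One might hope to improve this to $\tilde O(n+T\rho)$. Neither square root can be removed, even on problems where another policy achieves the better bound.

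**Theorem 4.**

1. For $8\le k\le T$, there is a Bernoulli bandit with independent arms on which some policy has regret at most $2k$ and satisfies (3) with $n=\lceil2k\log T\rceil$ and $\rho=1/T$. Every generalized agent that computes in all periods has regret at least $\sqrt{kT}/23$.
2. Let $u\in(0,1)$ satisfy $u\log(16T/u)\le1/128$, and put $\rho=64u^2\log(16T/u)$. There is a bandit with independent arms on which some policy has regret at most $1+T\rho$ and satisfies (3) with $n=2$. BLASTS has regret at least $Tu/32$ for every fixed $\beta>0$.

For $u\ge1/T$, the second lower bound is $\Omega(T\sqrt{\rho/\log T})$.

Arumugam & Van Roy (2021a) ask whether a time-varying multiplier or a different distortion function could be more efficient. Theorem 2 and the first part of Theorem 4 identify two costs that no such change can remove, as long as the distortion is an increasing function of the shortfall.

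## 7 Conclusion

Recomputing a rate-distortion target is itself a way of learning. It yields regret bounds without an information ratio, and a budget of $B$ computations costs order $I/B$ per period in the worst case.

Two questions remain open. Corollary 2 leaves a factor of $\sqrt{\log N}$ in the terms that do not involve $B$. The construction for Theorem 2 also uses dependence between arms, and independent arms may need far fewer computations.

## A Related Work

The information ratio is due to Russo & Van Roy (2016). Russo & Van Roy (2018a) combine it with rate-distortion theory. They handle infinitely many arms through a hand-designed target, the first satisfactory arm in a fixed order. Arumugam & Van Roy (2021a) introduce the algorithm and the loss studied here, and their subsequent work (2021b) pairs computed targets with information-directed sampling. To our knowledge, no earlier result quantifies the benefit of recomputation.

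The class $\mathcal C(N,\epsilon)$ is defined by the fractional covering number of Chen et al. (2024), which is the reciprocal of the maximin volume of Hanneke & Wang (2024). Those papers already show that such classes can be learned by sampling arms from $\nu$ and treating the sample as a finite bandit. Our contribution is to show that the unmodified rate-distortion rule attains such a guarantee, and to determine how many computations it needs. For comparison, algorithms designed for batched bandits attain near-minimax regret with $O(\log\log T)$ batches (Gao et al., 2019).

The comparison update in Lemma 1 comes from learning automata (Cross, 1973; Narendra & Thathachar, 1989). Barron & Cover (1988) bound the value of side information to a log-optimal investor from above, whereas Lemma 1 requires a bound from below. Trees whose rewards point to the next node are a standard device, used for instance by Hanneke & Wang (2024).

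For independent arms, Sellke & Valiant (2026) show that Thompson sampling makes at most twice as many mistakes as any policy. That criterion gives no credit to near-optimal arms, which are essential in Theorem 3. Lemma 2 is in the spirit of nonadaptive probing with a logarithmically larger budget (Goel et al., 2010). Theorem 4(1) builds on the observation of Russo & Van Roy (2018b) that probability matching can overlook informative actions.

## B Proofs of the Upper Bounds

### Proof of Lemma 1

Condition on $H_t$ throughout and drop the subscript $t$ from expectations and probabilities. Let $q$ be the marginal of the minimizing target $\tilde A$. Put

$$Z=Z_q,\qquad W_a=X_a/Z,\qquad\kappa(a)=q(a)W_a,\qquad g=L_t-\mathbb E[L_{t+m}].$$

Given $(\mathcal E,H_s)$, the action $A_s$ has distribution $p_s=\mathbb E[\kappa\mid H_s]$. For a distribution $p$, write $\Delta(p)=\sum_ap(a)\Delta_a$.

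Let $G=\{Z_\nu\ge1/N\}$, an event determined by $\mathcal E$, and let $\eta=\mathbb P(G^c)$. Fact 1(3) gives

$$\mathbb E[\mathbf 1_G/Z]\le N\,\mathbb E[Z_\nu/Z]\le N.\tag{4}$$

**Step 1: the action distribution stays close to $q$.** Since $L_{t+m}\le\mathcal L_\beta(\tilde A\mid H_{t+m})$, Fact 2 shows that, for every $s$ in the block,

$$g\ge\mathbb I_t(\tilde A;H_{t+m})\ge\mathbb I_t(\tilde A;H_s)=\mathbb E[\mathrm{KL}(p_s\|q)].$$

In particular, $g\ge0$. By (1),

$$\mathbb E[\Delta_{A_s}]\le g+2\,\mathbb E[\Delta(q)].\tag{5}$$

Let $U_s=\{a:p_s(a)<q(a)/2\}$. We have $\mathrm{KL}(p_s\|q)=\sum_aq(a)h(p_s(a)/q(a))$, where $h(x)=x\log x-x+1$ and the sum is over the support of $q$. The function $h$ is nonnegative and is at least $1/7$ on $[0,1/2]$. Therefore

$$\mathbb E[\kappa(U_s)]=\mathbb E[p_s(U_s)]\le\tfrac12\mathbb E[q(U_s)]\le\tfrac72g.\tag{6}$$

**Step 2: a candidate for the next portfolio.** With all sums over $s$ running through the block, define

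$$\omega_s=\frac{q(A_s)}{p_s(A_s)}\mathbf 1\{A_s\notin U_s\}\in[0,2],\qquad q'=q+\frac\lambda m\sum_s\omega_sR_{s+1}(\mathbf 1_{A_s}-q).$$

Since $\lambda\le1/4$, $q'$ is a distribution. It is determined by $H_{t+m}$. Put $Y_s=\omega_sR_{s+1}(W_{A_s}-1)$ and $Y=\frac1m\sum_sY_s$. Then $Y\ge-2$ and $Z_{q'}/Z=1+\lambda Y$. Fact 1(1) yields

$$g\ge\mathbb E[\log(1+\lambda Y)].\tag{7}$$

**Step 3: drift and variance.** Let

$$d_s=\mathbb E[Y_s\mid\mathcal E,H_s]=\sum_{a\notin U_s}\mu_a\big(\kappa(a)-q(a)\big).$$

Then $|d_s|\le1$ and

$$d_s\ge\Delta(q)-\Delta(\kappa)-\kappa(U_s).\tag{8}$$

Because $W_a\le1/Z$ and $\sum_aq(a)W_a=1$, we also have

$$\mathbb E[Y_s^2\mid\mathcal E,H_s]\le2\sum_aq(a)(W_a-1)^2\le2/Z.$$

Write $Y=\bar d+\xi$, where $\bar d=\frac1m\sum_sd_s$. Given $\mathcal E$, the variable $\xi$ is an average of $m$ martingale differences. Hence, using (4),

$$\mathbb E[\xi\mathbf 1_G]=0,\qquad\mathbb E[\xi^2\mathbf 1_G]\le2N/m.\tag{9}$$

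**Step 4: the decrease in loss.** We use $\log(1+y)\ge y-y^2$, which holds for $y\ge-1/2$. On $G^c$, it gives $\log(1+\lambda Y)\ge\log(1-2\lambda)\ge-3\lambda$. On $G$, it gives

$$\frac{\log(1+\lambda Y)}\lambda\ge\bar d+\xi-2\lambda\bar d^{\,2}-2\lambda\xi^2\ge\bar d-\tfrac12|\bar d|+\xi-2\lambda\xi^2.$$

The function $x-|x|/2$ is increasing. At $x=u-v$ with $u,v\ge0$, it is at least $u/2-3v/2$. Combining this with (6)–(9),

$$\frac g\lambda\ge\tfrac12\big(\mathbb E[\Delta(q)]-\eta\big)-\tfrac32\big(\mathbb E[\Delta(\kappa)]+\tfrac72g\big)-\frac{4\lambda N}m-3\eta.$$

Solving for $\mathbb E[\Delta(q)]$ and substituting into (5),

$$\mathbb E[\Delta_{A_s}]\le\frac{4g}\lambda+22g+\frac{16\lambda N}m+6\,\mathbb E[\Delta(\kappa)]+14\eta.$$

Finally, $22g\le6g/\lambda$, and Jensen's inequality gives $\mathbb E[\Delta(\kappa)]\le\sqrt{L_t/\beta}$. ∎

### Proof of Theorem 1

Each block has length at most $2T/B$. The expected decreases in loss are nonnegative and sum to at most $L_0\le\Lambda$. In particular, $\mathbb E[\sqrt{L_t}]\le\sqrt\Lambda$ at the start of every block. Summing Lemma 1 and taking expectations,

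$$\mathrm{Regret}(T)\le\frac{20T\Lambda}{B\lambda}+16\lambda NB+6T\sqrt{\Lambda/\beta}+14T\,\mathbb P(Z_\nu<1/N).$$

Take $\lambda=\min\{1/4,\ B^{-1}\sqrt{T\Lambda/N}\}$. ∎

## C Proofs of the Matching Bounds

### Proof of Theorem 2

The problem contains a chain of large pools of arms. One pull in a pool reveals the location of the next pool. Fresh arms there are slightly more promising than any arm the agent has tried, so each recomputation abandons all the arms tried so far.

**Construction.** Put

$$k=\max\{2,\lceil2B/I\rceil\},\qquad\alpha=1+\frac1k,\qquad\delta=\frac1{12k},\qquad D=2B.$$

For $0\le i\le D$, let $p_i=\alpha^{i-D}$. Choose $K\ge2T^2/p_0$ divisible by $(k+1)^D$, so that every $p_iK$ is an integer.

The actions are pairs $(v,j)$, where $v$ is a binary string of length at most $D$ and $j\in[K]$. We call $v$ the *pool* of the action. The environment consists of uniform bits $b_1,\dots,b_{D+1}$ and uniform subsets $S_i\subseteq[K]$ of size $p_iK$, all independent. Write $v_i=(b_1,\dots,b_i)$, so that $v_0$ is the empty string.

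An action is *good* if it equals $(v_i,j)$ for some $i$ and some $j\in S_i$. Good actions have mean $1/2$, and all others have mean $1/2-\delta$. Rewards are supported on $\{1/4,3/4\}$ in pool $v_i$ when $b_{i+1}=1$. In every other case, they are supported on $\{0,1\}$. Thus one pull in $v_i$ reveals $b_{i+1}$.

The uniform distribution on pool $v_0$ gives mass $p_0$ to optimal actions. A uniformly random good action from this pool has rate $\log(1/p_0)\le D/k\le I$. This proves part 1.

**The posterior.** Call a history *regular of depth $i$* if no action has been repeated and the pools played are exactly $v_0,\dots,v_{i-1}$. Such a history determines $v_i$. The later bits and the sets $S_i,\dots,S_D$ keep their prior law.

For $\ell<i$, the posterior probability of a value $S$ of $S_\ell$ is proportional to $\prod_{j\in S}w_j$. Here $w_j$ is the likelihood ratio of good to bad for action $(v_\ell,j)$. That action has been played at most once, so

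$$\frac1{1+4\delta}\le w_j\le\frac1{1-4\delta},\qquad\frac{w_j}{w_{j'}}\le\theta:=\frac{3k+1}{3k-1}<\alpha.$$

Exchanging $j$ and $j'$ shows that $\mathbb P_t(j\in S_\ell)\le\theta\,\mathbb P_t(j'\in S_\ell)$. Averaging over $j'$ gives

$$\mathbb P_t(j\in S_\ell)\le\theta p_\ell<\alpha p_\ell.\tag{10}$$

The posterior probability that an action is good is therefore:

- exactly $p_i$ in pool $v_i$;
- less than $p_i$ in the earlier pools, by (10);
- $(\alpha/2)^\ell p_i<p_i$ in a pool that extends $v_i$ by $\ell\ge1$ bits;
- zero in all other pools.

**The computed target.** For any strictly increasing $\phi$, the return $X_a$ equals some $x_0$ on good actions and some $x_1\in(0,x_0)$ on the rest. Put $z=x_1+(x_0-x_1)p_i$. After a regular history of depth $i$, every distribution $q$ satisfies

$$\mathbb E_t[\log Z_q]\le\log\mathbb E_t[Z_q]\le\log z.$$

Equality holds exactly when $q$ is supported on pool $v_i$ and $Z_q$ is almost surely constant. The uniform distribution on $v_i$ has both properties. For $i<D$ it is the only such distribution, because all subsets of size $p_iK<K$ must receive equal mass.

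By Fact 1, the computed channel is supported on $v_i$. For $i<D$, it satisfies

$$\kappa(a\mid\mathcal E)\le\frac{x_0}{Kz}\le\frac1{Kp_0}.\tag{11}$$

Averaging over any later posterior preserves both the support and this bound.

**Part 2.** By induction, until an action is repeated, the history is regular and the $j$th computed target is supported on $v_{j-1}$. By (11), the probability of any repetition is at most $T^2/(Kp_0)\le1/2$.

After a history with no repetition, the next action lies in one of $v_0,\dots,v_{B-1}$. By (10), its conditional probability of being good is at most

$$\alpha p_{B-1}=\alpha^{-B}\le\frac1{1+B/k}\le\frac23,$$

where we used $k\le2B$. Each period thus has expected regret at least $\delta/6$. Since $k\le3\max\{1,B/I\}$, we have $\delta/6\ge\min\{1,I/B\}/216$.

**Part 3.** An agent that computes in each period plays in pool $v_t$ at every time $t\le D$, so no repetition occurs by then. Every action in $v_D$ is optimal. Once $v_D$ is known, the value $Z_q=x_0$ is attainable, so every later minimizer also plays only optimal actions. The regret is at most $D\delta\le I/12$. ∎

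### Proof of Corollary 1

For the upper bound, let $\nu$ be the marginal of the assumed target. Take $\beta=I/(\epsilon^2+T^{-2})$, $\Lambda=2I$ and $N=\sqrt T$. Since $-\log Z_\nu\ge0$, Markov's inequality gives $\mathbb P(Z_\nu<1/N)\le4I/\log T$. Theorem 1 bounds the regret by a constant times

$$\frac{TI}B+T^{3/4}\sqrt I+(T\epsilon+1)+\frac{TI}{\log T}.$$

The terms $T^{3/4}\sqrt I$ and $1$ are $O(TI/\log T)$, and regret never exceeds $T$.

For the lower bound, Theorem 2 supplies the term involving $B$. For the other two terms, consider $2T$ arms with deterministic rewards. With probability $\eta$, one uniformly chosen arm pays $x$. All other rewards are zero. Conditional on the paying arm existing, any agent finds it within $T$ periods with probability at most $1/2$. Its regret is therefore at least $\eta xT/2$. Two choices place this problem in $\mathcal P(I,\epsilon)$.

- Take $\eta=1$ and $x=\epsilon$, with a constant target.
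- Take $\eta=\min\{1,I/\log(2T)\}$ and $x=1$. The target is the paying arm if one exists and a uniform arm otherwise. It is always optimal and has rate $\eta\log(2T)\le I$.

The largest of the three lower bounds has the claimed order. ∎

### Proof of Corollary 2

With $\beta=1/(\epsilon^2+T^{-2})$, we have $Z_\nu\ge1/(eN)$ almost surely. Apply Theorem 1 with $eN$ in place of $N$ and $\Lambda=\log(eN)$.

For the lower bound, Theorem 2 with $I=\log N$ gives the first term. The preceding example with $\eta=1$ and $x=\epsilon$ gives the third. The second is the classical bound of Auer et al. (2002, proof of Theorem 5.1): among $N$ Bernoulli arms, one uniformly chosen arm can be made better so that every agent has regret $\Omega(\min\{T,\sqrt{NT}\})$. ∎

## D Proofs for Independent Arms

### Proof of Lemma 2

Write $M_S=\max_{a\in S}\mu_a$, with $M_\emptyset=-\infty$. Let $U$ be the set of arms that the policy plays in its first $n$ periods, and let $Y=M_U$. Then $\mathbb E[R_\star-Y]\le\rho$.

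The event $\{U=S\}$ is determined by the policy's randomness together with the parameters and observation sequences of the arms in $S$. Hence $(\mathbf 1\{U=S\},M_S)$ is independent of $M_{S^c}$. Below, sums over $S$ range over nonempty sets of size at most $n$.

Let $J=\lceil\log_2(1/\rho)\rceil$. Put $x_0=1$ and, for $1\le j\le J$, put $x_j=\min\{x:\mathbb P(Y\le x)\ge2^{-j}\}$. Thus

$$\mathbb P(Y<x_j)\le2^{-j}\le\mathbb P(Y\le x_j).$$

For each $j$, we select two sets of at most $n$ arms.

First, there is a set $S_j$ with $\mathbb P(M_{S_j}<x_j)\le2^{-j}$. If some arm has $\mathbb P(\mu_a<x_j)=0$, take that arm. Otherwise $\mathbb P(R_\star<x_j)>0$, and independence gives

$$1=\sum_S\mathbb P(U=S\mid R_\star<x_j)=\sum_S\frac{\mathbb P(U=S,\,Y<x_j)}{\mathbb P(M_S<x_j)}\le\frac{2^{-j}}{\min_S\mathbb P(M_S<x_j)}.$$

Second, for $x\ge x_j$,

$$\mathbb P(Y\le x<R_\star)\ge\sum_S\mathbb P(U=S,\,Y\le x_j)\,\mathbb P(M_{S^c}>x).$$

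The weights on the right sum to at least $2^{-j}$. Hence some set $Q_j$ satisfies

$$2^{-j}\int_{x_j}^{x_{j-1}}\mathbb P(M_{Q_j^c}>x)\,dx\le\int_{x_j}^{x_{j-1}}\mathbb P(Y\le x<R_\star)\,dx.$$

Now let $S$ be the union of all the sets $S_j$ and $Q_j$, so that $|S|\le2nJ$. For $x\in[x_j,x_{j-1})$,

$$\mathbb P(M_S\le x<R_\star)=\mathbb P(M_S\le x)\,\mathbb P(M_{S^c}>x)\le2^{-(j-1)}\,\mathbb P(M_{Q_j^c}>x).$$

For $x<x_J$, the left side is at most $2^{-J}\le\rho$. Integrating over $[0,1]$ gives $\mathbb E[R_\star-M_S]\le2\rho+\rho$. ∎

### Proof of Theorem 3

Let $\nu$ be uniform on the set $S$ from Lemma 2. Then

$$-\log Z_\nu\le\log n'+(R_\star-M_S)^2/\rho.$$

The expectation of the right side is at most $\Lambda$. With $N=en'$, Markov's inequality gives

$$\mathbb P(Z_\nu<1/N)\le\mathbb P(R_\star-M_S>\sqrt\rho)\le3\sqrt\rho.$$

Apply Theorem 1, noting that $36\sqrt e\le60$. ∎

### Proof of Theorem 4(1)

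Put $p=1/k$ and $\delta=\sqrt{k/(32T)}$. There are $K$ arms of each of two types, where $K$ will be taken large. A good arm has mean $1/2$.

- A *slow* arm is good with probability $p$ and otherwise has mean $1/2-\delta$.
- A *fast* arm is good with probability $p/2$ and otherwise has mean $0$.

Consider the policy that tries fresh fast arms until one pays, and then keeps that arm. Each trial succeeds with probability $p/4$ and costs at most $1/2$, so the regret is at most $2k$. The policy satisfies (3) because $(1-p/2)^n\le1/T$.

**The agent avoids fast arms.** Fix a history in which no fast arm has been played. Normalize $\phi(0)=0$, so that every $X_a$ lies in $[x,1]$, where $x=e^{-\phi(1/2)}<1$. Suppose the minimizing marginal $q$ gives mass $b>0$ to fast arms.

Let $F$ be the $q$-weighted average of $X_a$ over fast arms, and let $C$ be the unweighted average over unplayed slow arms. By Fact 1(3),

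$$\mathbb E_t[(C-F)/Z_q]\le0.\tag{12}$$

Let $G$ be the event that at least a fraction $3p/4$ of the unplayed slow arms are good. Chebyshev's inequality gives $\mathbb P_t(G^c)\le\zeta:=16/(p(K-T))$.

Condition on a configuration of the slow arms that lies in $G$. Then $R_\star=1/2$ and $C\ge x+\frac34(1-x)p$, while $F$ has mean $x+\frac12(1-x)p$. Moreover, $1/Z_q$ is at least one and is a decreasing function of $F$, so its covariance with $F$ is nonpositive. The conditional mean of $(C-F)/Z_q$ is therefore at least $(1-x)p/4$.

On $G^c$, the inequalities $C\ge xF$ and $Z_q\ge bF$ give $(C-F)/Z_q\ge-(1-x)/b$. Substituting both bounds into (12),

$$b\le\frac{4\zeta}{p(1-\zeta)}.$$

This bound does not depend on $\phi$ or on the history. So the probability of ever playing a fast arm tends to zero as $K\to\infty$, uniformly over agents.

**Good slow arms are hard to find.** Let $\pi_{t,a}$ be the posterior probability that slow arm $a$ is good. Define

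$$\psi(y)=y-1-\log y\ge\max\{0,\ y/2-1\},\qquad\Psi_t=\sum_{a\text{ slow}}\psi(\pi_{t,a}/p).$$

Each $\pi_{t,a}$ is a martingale. By Bayes' rule, playing a slow arm with posterior mean reward $\bar\mu$ raises $\Psi_t$ in expectation by

$$\mathrm{KL}\big(\mathrm{Ber}(\bar\mu)\,\|\,\mathrm{Ber}(1/2)\big)\le4\delta^2.$$

Playing a fast arm leaves $\Psi_t$ unchanged. Since $\Psi_0=0$, every policy satisfies

$$\mathbb P(A_t\text{ is a good slow arm})\le2p\,(1+\mathbb E[\Psi_t])\le2p+8p\delta^2T\le\tfrac12.$$

Choose $K$ so large that the probability of playing a fast arm and the probability that no good arm exists sum to at most $1/4$. The regret is then at least $\delta T/4\ge\sqrt{kT}/23$. ∎

### Proof of Theorem 4(2)

Put $v=64u\log(16T/u)$, so that $2u\le v\le1/2$ and $\rho=uv<1/64$. Rewards are deterministic given the environment. There are three kinds of independent arms.

- Arm $s$ pays $1/2$.
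- Arm $r$ pays $1/2+u$ or $0$, with equal probability.
- Each of $2T$ *needles* pays $1/2+v$ with probability $u/(2T)$ and otherwise pays $0$.

Let $E$ be the event that some needle pays, so that $\mathbb P(E)\le u$. The policy that tries $r$ and then keeps the better of $r$ and $s$ satisfies (3) with $n=2$. Its regret is at most $1+Tuv$.

**Case $\beta<1/(16uv)$.** Consider a history in which $r$ is unplayed and no needle has paid, and suppose $q(r)>0$. We always have $X_s\ge e^{-2\beta uv}X_r$. With posterior probability at least $1/4$, arm $r$ pays zero and $E$ fails, in which case $X_s-X_r=1-e^{-\beta/4}$. Using Fact 1(3) and $Z_q\le1$,

$$0\ge\mathbb E_t\Big[\frac{X_s-X_r}{Z_q}\Big]\ge\frac{1-e^{-\beta/4}}4-2\beta uv\ge\frac{\min\{1,\beta/4\}}8-2\beta uv>0.$$

This is a contradiction. So on the event $E^c$, arm $r$ is never played. With probability at least $1/4$, the event $E$ fails and $r$ is optimal. The regret is thus at least $Tu/4$.

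**Case $\beta\ge1/(16uv)$.** Consider any history in which no needle has paid. At least $T$ needles are unplayed, so $\mathbb P_t(E)\ge1-e^{-u/2}\ge u/4$. On $E$,

$$\max\{X_s,X_r\}\le e^{-\beta v^2/4}\le\frac u{16T}.$$

Also $\mathbf 1_E\le\sum_{a\text{ needle}}X_a$, so Fact 1(3) gives $\mathbb E_t[\mathbf 1_E/Z_q]\le2T$. By Fact 1(2),

$$\mathbb P_t\big(E,\ \tilde A\in\{s,r\}\big)\le\frac u{16T}\cdot2T=\frac u8.$$

BLASTS therefore plays a needle with probability at least $u/8$ after every such history. The event $E^c$ has probability at least $1/2$. On it, every history is of this kind and every needle has gap at least $1/2$. The regret is thus at least $Tu/32$. ∎
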